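# A SHORT CONVERGENCE PROOF FOR THE FG-ALGORITHM

Claude

*Autonomous unpublished manuscript*

*ABSTRACT*

The FG-algorithm of Flury and Gautschi seeks an orthogonal matrix that brings $k\ge 1$ positive definite symmetric matrices close to diagonal form. We give a short, self-contained proof of their convergence theorem. The inner iteration never increases the criterion and, from every starting point, converges to a solution of its equation, up to the order and signs of the columns. The outer iteration decreases the criterion strictly unless all stationarity equations hold. The proof uses one tangent inequality and the ordering of the real line.

As a supplement, we show that if the pairs of columns are taken in row order and rotated by at most $\pi/4$, then every accumulation point of the outer iteration is stationary. If one of these points is an isolated stationary point, the outer iteration converges to it.

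**Keywords**: simultaneous diagonalization, common principal components, majorization, plane rotations

## 1. THE PROBLEM

Positive definite symmetric (p.d.s.) matrices $A_1,\dots,A_k$ of dimension $p\times p$ can be diagonalized by a common orthogonal matrix only if they commute. For the general case, Flury and Gautschi (1984) proposed to minimize

$$\Phi(B)=\prod_{i=1}^k\left[\frac{\lambda_{i1}\cdots\lambda_{ip}}{\det A_i}\right]^{n_i},\qquad \lambda_{ih}=b_h^TA_ib_h, \tag{1.1}$$

over orthogonal matrices $B=(b_1,\dots,b_p)$, the weights $n_i>0$ being given. The stationarity equations, which are the likelihood equations for common principal components (Flury 1984), are

$$b_l^T\left[\sum_{i=1}^k n_i\left(\frac1{\lambda_{ij}}-\frac1{\lambda_{il}}\right)A_i\right]b_j=0\qquad(1\le l<j\le p). \tag{1.2}$$

Flury and Gautschi solve them by an outer iteration F and an inner iteration G. Their main result, stated in their Section 3, is Theorem 1 below. To prove descent, they rescale the matrices, separate them by the sign of a difference of diagonal elements, and apply a weighted inequality of means. They give no separate argument that the inner iterates converge.

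A shorter route to descent is available today, namely to bound a concave function by its tangent (see, e.g., Journée et al. (2010)). The closest result known to us is Theorem 3.2 of Bai and Lu (2022). It treats a class of eigenvector iterations having the form of the G-algorithm, and proves monotonicity and the stationarity of accumulation points. To obtain convergence of the iterates in the usual way (Meyer 1976; Lange et al. 2021), one must also show that the steps tend to zero and that the stationary points are isolated.

In this paper we keep the tangent inequality and dispense with all three arguments about accumulation points, step lengths and isolated solutions. The inequality shows that a step of the G-algorithm could be doubled in length without passing an earlier iterate. A bounded real sequence with this property must converge.

Section 3 contains the whole proof. Section 4 adds a result on the outer iteration, and is not needed for Theorem 1.

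## 2. THE FG-ALGORITHM

All computations are assumed exact. We write

$$Q(\alpha)=(q_1(\alpha),q_2(\alpha))=\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix}.$$

### The F-algorithm

*step* $F_0$: Choose an orthogonal matrix $B=B^{(0)}$, and set $f=0$.

*step* $F_1$ (a *sweep*): Visit the pairs $l<j$ in some order. For each pair, form the p.d.s. matrices $T_i=(b_l,b_j)^TA_i(b_l,b_j)$ and apply the G-algorithm to them, starting at $\alpha_0=0$. Take $\theta\in(-\pi/2,\pi/2)$ congruent modulo $\pi/2$ to the angle returned, and replace $(b_l,b_j)$ by $(b_l,b_j)Q(\theta)$.

*step* $F_2$: Call the result $B^{(f+1)}$. If the sweep has decreased $\Phi$, increase $f$ by one and return to $F_1$. Otherwise stop.

### The G-algorithm

For p.d.s. $2\times2$ matrices $T_1,\dots,T_k$, let $\delta_{ih}(\alpha)=q_h(\alpha)^TT_iq_h(\alpha)$ and

$$\psi(\alpha)=\sum_{i=1}^k n_i\log[\delta_{i1}(\alpha)\delta_{i2}(\alpha)],\qquad T(\alpha)=\sum_{i=1}^k n_i\left(\frac1{\delta_{i2}(\alpha)}-\frac1{\delta_{i1}(\alpha)}\right)T_i. \tag{2.1}$$

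Both are continuous in $\alpha$, and $\psi$ has period $\pi/2$. The equation to be solved is

$$q_1(\alpha)^TT(\alpha)\,q_2(\alpha)=0. \tag{2.2}$$

The algorithm repeatedly replaces $q_1,q_2$ by orthonormal eigenvectors of $T$, and leaves a solution unchanged. Exchanging $q_1$ and $q_2$ or changing their signs alters at most the sign of $T$. It therefore has no effect on $\psi$, on (2.2), or on the next pair of eigenvectors. Like Flury and Gautschi, we regard matrices related in this way as equivalent. The iteration can then be written in terms of angles.

*step* $G_0$: Choose a real number $\alpha_0$.

*step* $G_1$ (for $g=0,1,\dots$): If $\alpha_g$ solves (2.2), put $\alpha_{g+1}=\alpha_g$. Otherwise $T(\alpha_g)$ has distinct eigenvalues. Choose $\alpha_{g+1}$ with $|\alpha_{g+1}-\alpha_g|\le\pi/2$ so that $q_1(\alpha_{g+1})$ is an eigenvector for the larger one.

The angle returned is $\lim\alpha_g$. We also allow the iteration to be cut short and any $\alpha_g$ with $g\ge1$ to be returned.

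## 3. CONVERGENCE OF THE FG-ALGORITHM

**Theorem 1**: *For arbitrary p.d.s. matrices, positive weights and starting values, the algorithms of Section 2 have the following properties.*

*(a) $\psi(\alpha_{g+1})\le\psi(\alpha_g)$, with equality if and only if $\alpha_g$ solves (2.2).*

*(b) The angles $\alpha_g$, and hence the matrices $Q(\alpha_g)$, converge. The limit solves (2.2).*

*(c) A sweep leaves $B$ unchanged if $B$ satisfies (1.2), and decreases $\Phi$ strictly otherwise. Thus the F-algorithm stops exactly at the solutions of (1.2).*

### 3.1 The F-algorithm

We first deduce (c) from (a) and (b). A rotation of $(b_l,b_j)$ by $\theta$ affects only the factors $\lambda_{il}\lambda_{ij}$ in (1.1), so it changes $\log\Phi$ by $\psi(\theta)-\psi(0)$. Moreover, the $(l,j)$-th equation of (1.2) is (2.2) at $\alpha=0$.

If this equation holds, then $\theta=0$. If it fails, then $\psi(\theta)\le\psi(\alpha_1)<\psi(0)$. A sweep therefore leaves $B$ unchanged until it meets a violated equation. There it decreases $\Phi$ strictly, and no later rotation increases $\Phi$. This proves (c).

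### 3.2 The G-algorithm

Put $\tau_i=\operatorname{tr}T_i$, so that $\delta_{i2}=\tau_i-\delta_{i1}$. The function $\log[t(\tau_i-t)]$ is concave on $(0,\tau_i)$, and so lies below its tangent at $t=\delta_{i1}(\alpha)$. Evaluating at $t=\delta_{i1}(\beta)$ and summing, we obtain, for all $\alpha$ and $\beta$,

$$\begin{aligned}\psi(\beta)-\psi(\alpha)&\le\sum_{i=1}^k n_i\left(\frac1{\delta_{i1}(\alpha)}-\frac1{\delta_{i2}(\alpha)}\right)[\delta_{i1}(\beta)-\delta_{i1}(\alpha)]\\&=q_1(\alpha)^TT(\alpha)q_1(\alpha)-q_1(\beta)^TT(\alpha)q_1(\beta).\end{aligned} \tag{3.1}$$

Suppose that $\alpha_g$ does not solve (2.2). Then $\alpha_{g+1}\ne\alpha_g$, and if $\mu_1>\mu_2$ are the eigenvalues of $T(\alpha_g)$, we have

$$q_1(\beta)^TT(\alpha_g)q_1(\beta)=\mu_1-(\mu_1-\mu_2)\sin^2(\beta-\alpha_{g+1}).$$

Let $J_g$ be the open interval with midpoint $\alpha_{g+1}$ and one endpoint $\alpha_g$. Since $\sin^2$ is strictly increasing on $[0,\pi/2]$, (3.1) gives

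$$\psi(\beta)<\psi(\alpha_g)\qquad\text{for all }\beta\in J_g. \tag{3.2}$$

Taking $\beta=\alpha_{g+1}$ proves (a).

For (b) we may assume that no $\alpha_g$ solves (2.2), since the sequence is constant once it reaches a solution. By (3.2), (a) and periodicity,

$$J_g\text{ contains none of the points }\alpha_0,\dots,\alpha_g,\ \alpha_0\pm\pi/2. \tag{3.3}$$

In particular, the sequence never reaches or passes one of its earlier terms, and it stays between $\alpha_0-\pi/2$ and $\alpha_0+\pi/2$.

Suppose that $a=\liminf\alpha_g$ is smaller than $b=\limsup\alpha_g$. No term lies in $(a,b)$, because it would later be passed. Hence there are infinitely many $g$ with $\alpha_g\le a$ and $\alpha_{g+1}\ge b$, and for these

$$J_g\supseteq(a,\,2b-a).$$

The interval on the right is a neighborhood of $b$, so it contains some term $\alpha_h$. Taking such a $g\ge h$ contradicts (3.3). Therefore $\alpha_g$ converges.

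Finally, letting $g\to\infty$ in $q_1(\alpha_{g+1})^TT(\alpha_g)q_2(\alpha_{g+1})=0$ shows that the limit solves (2.2). This proves Theorem 1. ∎

## 4. CONDITIONS FOR CONVERGENCE OF THE OUTER ITERATES

Theorem 1(c) does not describe the matrices $B^{(f)}$ when the F-algorithm runs forever. For this we use conditions of the kind introduced by Forsythe and Henrici (1960) for the cyclic Jacobi method.

**Theorem 2**: *Suppose that each sweep takes the pairs in row order, $(1,2),\dots,(1,p),(2,3),\dots,(p-1,p)$, and that $\theta$ is always chosen with $|\theta|\le\pi/4$. Then every accumulation point of $B^{(f)}$ satisfies (1.2). If one of them is an isolated solution of (1.2), the sequence converges to it.*

We first examine rotations whose gain tends to zero. A matrix is called *scalar* if it is a multiple of the identity.

**Lemma 1**: *Let $T_i^{(m)}\to T_i$ $(i=1,\dots,k)$, all matrices being p.d.s. of dimension $2\times2$. Let $\psi_m$ be the criterion, and $\theta_m\in[-\pi/4,\pi/4]$ an angle obtained in step $F_1$, for the matrices $T_i^{(m)}$. Suppose that $\theta_m\to\theta$ and $\gamma_m=\psi_m(0)-\psi_m(\theta_m)\to0$. Then $\alpha=0$ solves (2.2) for the $T_i$, and either $\theta=0$ or all $T_i$ are scalar.*

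**Proof**: At every angle, (2.1) gives

$$q_1^TTq_1-q_2^TTq_2=\sum_{i=1}^k n_i\frac{(\delta_{i1}-\delta_{i2})^2}{\delta_{i1}\delta_{i2}}\ge0. \tag{4.1}$$

Thus $q_1(\alpha_{g+1})$ belongs to the largest eigenvalue of $T(\alpha_g)$ even when $\alpha_g$ is a solution. By (3.1), applied to the first step, the largest eigenvalue of $T^{(m)}(0)$ exceeds its $(1,1)$-element by at most $\gamma_m$. In the limit the two are equal. Hence $T(0)$ is diagonal, which is the first assertion.

Note also that $\psi_m\to\psi$ uniformly, so that $\psi(\theta)=\psi(0)$.

Suppose that $T(0)$ is scalar. By (4.1), each $T_i$ has equal diagonal elements. If $t_i$ is its off-diagonal element, then

$$\psi(\theta)=\sum_{i=1}^k n_i\log(\tau_i^2/4-t_i^2\sin^22\theta).$$

Since $|\theta|\le\pi/4$, it follows that $\theta=0$ or that all $t_i$ vanish.

Suppose now that $T(0)$ is not scalar. Then some $T_i$ is not scalar either. If $\tau_i/2\pm r_i$ are the eigenvalues of $T_i$, then for suitable $\beta_i$

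$$\delta_{i1}(\beta)\delta_{i2}(\beta)=\tau_i^2/4-r_i^2\cos^22(\beta-\beta_i).$$

For $r_i\ne0$ this entire function has a complex zero. There the meromorphic function $\psi'$ has a pole, because all contributions to its residue are positive. So $\psi$ is analytic and nonconstant on the real line, and there is an $\eta\in(0,\pi/4)$ such that $\psi(\beta)\ne\psi(0)$ for $0<|\beta|\le\eta$.

The eigenspace of a simple eigenvalue depends continuously on the matrix. Hence there is an $\eta'\in(0,\eta)$ such that, for large $m$, the iterates of the $m$-th problem satisfy $|\alpha_{g+1}|\le\eta$ whenever $|\alpha_g|\le\eta'$. They also satisfy $|\psi_m(\alpha_g)-\psi_m(0)|\le\gamma_m$, which for large $m$ excludes $\eta'\le|\alpha_g|\le\eta$. Starting at $0$, they therefore remain in $[-\eta',\eta']$. Thus $|\theta|\le\eta'$, and $\psi(\theta)=\psi(0)$ forces $\theta=0$. ∎

**Proof of Theorem 2**: By Theorem 1(c) we may assume that the algorithm does not stop. Define

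$$W_i=\sum_{h=1}^p\frac{b_hb_h^T}{\lambda_{ih}},\qquad K=\sum_{i=1}^k n_i(A_iW_i-W_iA_i). \tag{4.2}$$

The matrix $K$ is skew-symmetric, and $b_l^TKb_j$ is the left side of (1.2). Thus (1.2) means $K=0$. Rotating a pair of columns for which all $T_i$ are scalar changes neither the $W_i$ nor $K$.

Let $B^{(f)}\to B$ along a subsequence. Pass to a further subsequence along which all angles of the following sweep converge. Their limits define a *limit sweep* starting at $B$. The decreasing sequence $\log\Phi(B^{(f)})$ is bounded below, so the gains tend to zero and Lemma 1 applies to each rotation. Consequently $K$ stays constant during the limit sweep, and the form $x^TKy$ vanishes on each plane of rotation.

We show by induction on $p$ that a skew-symmetric form vanishing on all planes of such a sweep is zero. The case $p=1$ is trivial. Let $c_1,\dots,c_p$ be the columns after the rotations $(1,2),\dots,(1,p)$. The remaining rotations form a sweep in $V=\operatorname{span}(c_2,\dots,c_p)$, so the form vanishes on $V$.

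Just after rotation $(1,j)$, the $j$-th column is already $c_j$. Let $x_j$ be the first column at that moment. Then $x_j^Tc_1$ is the product of the cosines of the remaining angles in the first row, and so $x_j\notin V$. Since $Kc_j$ is orthogonal both to $V$ and to $x_j$, it is zero for $j=2,\dots,p$. Skew-symmetry now gives $K=0$, so $B$ satisfies (1.2).

Suppose finally that $B$ is an isolated solution. No pair of its columns has all $T_i$ scalar, since rotating such a pair would give a curve of solutions. By Lemma 1, every limit sweep starting at $B$ has all its angles zero. Hence $B^{(f+1)}\to B$ along every subsequence on which $B^{(f)}\to B$.

The conclusion follows by a standard argument (cf. Moré and Sorensen (1983)). Take a closed ball about $B$ containing no other solution. The terms lying in the ball converge to $B$, and so do their successors. The sequence therefore eventually stays in the ball, and converges to $B$. ∎

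## 5. REMARKS

1. Two related ideas are known for majorization methods. Jacobson and Fessler (2007) show that, with suitably connected majorants, the iterates cannot leave a basin of the criterion. De Leeuw and Heiser (1980) use the symmetry of a majorant to double the step. We have not found in the literature the deduction of convergence from (3.3).

2. If $T(\alpha_g)$ is scalar, every orthonormal basis consists of eigenvectors. Keeping the current basis is the convention of Flury and Gautschi (1984, Section 3.1 and Remark 3). Theorem 1(b) needs some such convention, as the case $T_i=I_2$ shows.

3. At the beginning of their Section 4, Flury and Gautschi paraphrase their result as convergence to a minimum from any nonstationary start. This goes beyond their Section 3 and is false in general. Take $k=2$, $n_1=n_2=1$ and the block diagonal matrices $A_i=\operatorname{diag}(C_i,D)$, where
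$$C_1=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad C_2=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad D=\begin{pmatrix}6&2\\2&9\end{pmatrix}.$$
At $B^{(0)}=I_4$ only equation $(3,4)$ is violated. The algorithm diagonalizes $D$ and then stops. Rotating the first two columns of the result by $\beta$ multiplies $\Phi$ by $1-s/8-s^2/32$, where $s=\sin^22\beta$. The result is therefore not a local minimum.

4. In their Section 2, Flury and Gautschi call the sequence $B^{(f)}$ convergent, although their Section 3 neither states nor proves this. With only their restriction $|\theta|<\pi/2$, it can fail because columns keep changing places. Take $k=1$, $B^{(0)}=I_3$, row order, and
$$A_1=\begin{pmatrix}1&1&0\\1&2&1\\0&1&2\end{pmatrix},$$
and choose every nonzero $\theta$ with $|\theta|\ge\pi/4$. For $k=1$ the G-algorithm needs at most one step, so the entries of every iterate arise from the rationals by finitely many quadratic extensions. The characteristic polynomial $x^3-5x^2+6x-1$ is irreducible over the rationals, so no column is ever an eigenvector. A solution of (1.2) with no such column has $\lambda_{11}=\lambda_{12}=\lambda_{13}$, and hence a larger value of $\Phi$ than $I_3$. Thus the algorithm never stops. Every sweep contains an angle of size at least $\pi/4$, so $B^{(f+1)}-B^{(f)}$ does not tend to zero.

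5. We do not know whether, under the conditions of Theorem 2, $B^{(f)}$ must converge when none of its accumulation points is an isolated solution.
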